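# The worst noise for the eigenvectors of a blown up matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric $n\times n$ matrix of rank $o(n)$, for example a blown up matrix, is perturbed by a Wigner-noise whose variances are only known to be at most $\sigma^2$. Its non-zero eigenvalues are at least $\theta\sigma\sqrt n$ in absolute value. For every fixed $\theta\ne2$ we determine, asymptotically, the largest possible squared distance between a leading eigenvector of the noisy matrix and the range of the unperturbed one. It is $1$ for $\theta<2$, and $1/\theta^2$ for $\theta\ge\sqrt{2+\sqrt5}$. In between it is an explicit function, strictly larger than $1/\theta^2$, which tends to $0.2514\ldots$ as $\theta\downarrow2$. For $\theta\ge\sqrt{2+\sqrt5}$ this gives the sharp form of Bolla's estimate of the $k$-variance. The upper bounds extend to a class of sparse and weakly dependent noises. For a rank one matrix with entries of equal absolute value, the worst case over Wigner-noises is $1/\theta^2$ for every $\theta>1$.

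*AMS classification:* 15B52; 15A42; 60B20

*Keywords:* Wigner-noise; Blown up matrices; $k$-variance; Perturbation of the eigenvectors; Dyson equation

## 1. Introduction

When clusters are read off from the eigenvectors of a large noisy matrix, the variances of the individual errors are seldom known. Usually only an upper bound is available. It is tempting to compute the error as if all variances were equal to this bound, and to regard the result as a safe estimate. We shall find the exact signal strength from which this is justified, and the estimate that replaces it for weaker signals.

We use the model of Bolla [6].

**Definition 1.1.** A symmetric $n\times n$ random matrix $\mathbf W$ is a *Wigner-noise* if its entries $w_{ij}$, $i\le j$, are independent, centred, of variance at most $\sigma^2$, and either all Gaussian or all bounded by $K$ in absolute value. The constants $\sigma$ and $K$ do not depend on $n$. The noise is *homogeneous* if all variances equal $\sigma^2$.

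**Definition 1.2.** Let $V_1,\dots,V_k$ be a partition of $\{1,\dots,n\}$ with $|V_a|=n_a$, and let $(p_{ab})$ be a real symmetric $k\times k$ *pattern matrix*. The corresponding *blown up matrix* equals $p_{ab}$ on $V_a\times V_b$.

Both $k$ and the pattern may depend on $n$. More generally, let $\mathbf B$ be any real symmetric matrix of rank $r$, with range $F$ and non-zero eigenvalues $\beta_1,\dots,\beta_r$, and put $\Delta=\min_i|\beta_i|$. The *leading eigenvectors* $\mathbf x_1,\dots,\mathbf x_r$ of $\mathbf A=\mathbf B+\mathbf W$ are orthonormal eigenvectors belonging to its $r$ eigenvalues of largest absolute value, in decreasing order of absolute value.

If $\mathbf B$ is a blown up matrix of rank $k$, the projection onto $F$ replaces coordinates by their block averages. Hence the $k$-variance of the rows of $\mathbf X=(\mathbf x_1,\dots,\mathbf x_k)$, that is, the sum of their squared distances from their block averages, is

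$$S_k^2(\mathbf X)=\sum_{i=1}^k\operatorname{dist}^2(\mathbf x_i,F).$$

For $\Delta=\theta\sigma\sqrt n$, the argument of [6, Proposition 3.1], which is of Davis–Kahan type [9], bounds each term by $4/(\theta-2)^2+o(1)$. This is informative only for $\theta>4$. To describe the best possible bound, put

$$\gamma(z)=\frac{z-\sqrt{z^2-4}}2\quad(z>2),\qquad \Psi(y,t)=\frac{yt\,(3+t^2-2yt)}{1-t^4},\qquad \tau=\sqrt{2+\sqrt5}=2.058\ldots$$

and define

$$L(\theta)=1\quad(0<\theta<2),\qquad L(\theta)=1-\Big(\max_{1/\theta\le t\le\gamma(\theta)}\Psi(\theta,t)\Big)^{-1}\quad(\theta>2).\tag{1.1}$$

Our upper bounds hold for the following wider class of noises.

**Definition 1.3.** Let $\mathbf W=\sum_l\xi_l\mathbf Z_l$, where the $\mathbf Z_l$ are fixed real symmetric matrices, and the $\xi_l$ are independent, centred, and either all standard Gaussian or all bounded by $1$ in absolute value. We call $\mathbf W$ a *diffuse noise of level $s$* if

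$$\|\mathbb E\mathbf W^2\|\le s^2\qquad\text{and}\qquad\sum_l(\operatorname{tr}\mathbf Z_l\mathbf M)^2\le\kappa^2s^2\operatorname{tr}\mathbf M^2\quad\text{for all real symmetric }\mathbf M,$$

where $\kappa=\kappa_n$ satisfies $\kappa\log^2n\to0$.

**Standing assumption.** Throughout, $\mathbf W$ is a diffuse noise of level $s$, and $\kappa^2r\to0$.

For independent entries bounded by $K$ one can take $\kappa^2=2K^2/s^2$, and for Gaussian entries $\kappa^2=2\sigma^2/s^2$. So every Wigner-noise qualifies, with $s=\sigma\sqrt n$, as long as $r=o(n)$. So does the centred adjacency matrix of a random graph with independent edges, if the largest row sum $s^2$ of its variances satisfies $s^2\gg r+\log^4n$.

Statements about random matrices are meant to hold with probability tending to $1$. The terms $o(1)$ are uniform over the eigenvalues and eigenvectors concerned.

In Section 2 we prove a differential inequality for the resolvent of the noise and locate the protruding eigenvalues. In Section 3 we show that $\Delta\ge\theta s$, with $\theta>2$ fixed, implies

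$$\operatorname{dist}^2(\mathbf x_i,F)\le L(\theta)+o(1)\qquad(i=1,\dots,r),$$

and that for $\theta>2$ we have $L(\theta)=1/\theta^2$ exactly when $\theta\ge\tau$. We also give a sharp bound in terms of the observed eigenvalue alone. In Section 4 we show that $L(\theta)$ cannot be lowered for any $\theta\neq 2$, even for Wigner-noise and blown up matrices with a fixed number of blocks of linear size. We then show that, under Wigner-noise, rank one matrices with entries of equal absolute value obey the bound $1/\theta^2$ for all $\theta>1$. Section 5 lists some remaining questions.

The value $1/\theta^2$ is classical for homogeneous noise. It belongs to the phase transition of Baik, Ben Arous and Péché [1], and we use the reduction to an $r\times r$ resolvent equation as in Benaych-Georges and Nadakuditi [4]. The closest earlier result is due to Bandeira, Cipolloni, Schröder and van Handel [3, Theorems 2.7, 2.9 and 3.1]. They obtain this value for the top eigenvector under very general noise, assuming the identity $\mathbb E\mathbf W^2=s^2\mathbf I$. We determine what happens when the identity is replaced by an inequality.

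Outliers for a given variance profile are studied in [5,17]. Ferreira and Metz [11] find, in a model with random variances, that the threshold can depend non-monotonically on the inhomogeneity. Non-asymptotic improvements of the Davis–Kahan theorem under random noise are given in [18] and, for heterogeneous variances, in [16]. To our knowledge, the exact worst case has not been determined before. Our probabilistic input comes from [2,7]. The new ingredients are the deterministic inequalities of Proposition 2.2 and Lemma 4.3.

## 2. Spectral properties of the noisy matrix

Put

$$\mathbf H=\mathbf W/s,\qquad \mathbf R(z)=(z\mathbf I-\mathbf H)^{-1},\qquad \mathcal S(\mathbf Y)=\mathbb E(\mathbf{HYH}).$$

The linear map $\mathcal S$ preserves the semidefinite order $\preceq$, and $\mathcal S(\mathbf I)\preceq\mathbf I$. Let

$$\rho=\inf_{\mathbf Y\succ0}\lambda_{\max}\big(\mathbf Y^{-1}+\mathcal S(\mathbf Y)\big).\tag{2.1}$$

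The choice $\mathbf Y=\mathbf I$ shows that $\rho\le2$. We quote the following facts.

**Lemma 2.1.** *There is a positive semidefinite matrix-valued measure $\nu$ on $[-\rho,\rho]$, of total mass $\mathbf I$, such that $\mathbf G(z)=\int(z-x)^{-1}d\nu(x)$ satisfies*

$$\mathbf G(z)^{-1}=z\mathbf I-\mathcal S(\mathbf G(z))\qquad(z\notin[-\rho,\rho]).\tag{2.2}$$

*With an absolute constant $C$, and for $\operatorname{Im}z>0$,*

$$\|\mathbb E\mathbf R(z)-\mathbf G(z)\|\le\frac{\kappa^2}{(\operatorname{Im}z)^5}+C\,\frac{\kappa+\kappa^3\log n}{(\operatorname{Im}z)^4}.\tag{2.3}$$

*Further, with probability at least $1-2/n$,*

$$\|\mathbf H\|\le\rho+C\big(\kappa^{1/2}\log^{3/4}n+\kappa^{1/3}\log^{2/3}n+\kappa\log n\big)=\rho+o(1).\tag{2.4}$$

Here $\mathbf G$ is the matrix Stieltjes transform of the free model of $\mathbf H$. Formula (2.1) for the norm of that model is Lehner's [15] (see [2, Lemma 2.4]), and (2.2) is the matrix Dyson equation, see [12]. For Gaussian noise, (2.3) and (2.4) follow from Theorem 2.8 and Corollary 2.2 of [2]. For bounded $\xi_l$ one also uses the resolvent universality and sharp matrix concentration theorems of [7, Sections 2.2 and 2.3]. The parameters $v,\sigma_*,R$ of these papers are at most $\kappa$ for $\mathbf H$, and their parameter $\sigma$ is at most $1$.

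Written as $z\mathbf G=\mathbf I+\mathcal S(\mathbf G)\mathbf G$, equation (2.2) determines the Laurent coefficients of $\mathbf G$ at infinity recursively. Hence $\mathbf G(z)$ is real symmetric for $z>\rho$, and it is diagonal if the entries of the noise are independent. For $z>\rho$, both $\mathbf G(z)$ and

$$\mathbf D(z):=-\mathbf G'(z)$$

are positive definite. Differentiating (2.2) gives

$$\mathbf D=\mathbf G\big(\mathbf I+\mathcal S(\mathbf D)\big)\mathbf G.\tag{2.5}$$

**Proposition 2.2.** *Let $z>2$ and $t=\gamma(z)$. Then $z^{-1}\mathbf I\preceq\mathbf G(z)\preceq t\mathbf I$, and*

$$\mathbf D(z)\preceq\frac{t(3+t^2)\,\mathbf G(z)-2t^2\,\mathbf I}{1-t^4}.\tag{2.6}$$

**Proof.** Note that $0<t<1$ and $z=t+1/t$. As $\mathcal S(\mathbf G)\succeq0$, equation (2.2) gives $\mathbf G\succeq z^{-1}\mathbf I$. It also gives $1/\|\mathbf G\|\ge z-\|\mathbf G\|$, so $\|\mathbf G(z)\|$ never lies strictly between $\gamma(z)$ and $1/\gamma(z)$. This norm is continuous on $(2,\infty)$ and tends to $0$ at infinity. Therefore $\|\mathbf G\|\le t$.

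Let $M$ be the least number with $\mathbf D\preceq M\mathbf G$. Then

$$\mathcal S(\mathbf D)\preceq M\mathcal S(\mathbf G)=M(z\mathbf I-\mathbf G^{-1}).$$

By (2.5) and $zt-1=t^2$,

$$\mathbf D\preceq\mathbf G^2+M(z\mathbf G^2-\mathbf G)\preceq(t+Mt^2)\,\mathbf G.\tag{2.7}$$

The minimality of $M$ implies $M\le t/(1-t^2)$. Since $z\mathbf G^2-\mathbf G\succeq0$, we may substitute this bound into the first inequality of (2.7), which yields

$$\mathbf D\preceq\frac{2\mathbf G^2-t\mathbf G}{1-t^2}.$$

Finally, $(\mathbf G-z^{-1}\mathbf I)(t\mathbf I-\mathbf G)\succeq0$, that is, $\mathbf G^2\preceq(t+1/z)\mathbf G-(t/z)\mathbf I$. Inserting this and using $1/z=t/(1+t^2)$, we get (2.6). □

We remark that (2.6) is an equality for the two scalar functions $1/z$ and $\gamma(z)$, whose negative derivatives are $1/z^2$ and $t^2/(1-t^2)$. As the right-hand side is affine in $\mathbf G$, equality also holds for their convex combinations. The examples of Section 4 are built on this observation.

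Write $\mathbf B/s=\mathbf U\boldsymbol\Theta\mathbf U^{\mathrm T}$, where the columns of $\mathbf U$ form an orthonormal basis of $F$ and $\boldsymbol\Theta=\operatorname{diag}(\beta_i/s)$. Put $\boldsymbol\Gamma(z)=\mathbf U^{\mathrm T}\mathbf R(z)\mathbf U$.

**Proposition 2.3.** *For every fixed $\varepsilon>0$, uniformly in $z\ge\rho+\varepsilon$,*

$$\|\mathbf U^{\mathrm T}(\mathbf R(z)-\mathbf G(z))\mathbf U\|=o(1),\qquad\|\mathbf U^{\mathrm T}(\mathbf R(z)^2-\mathbf D(z))\mathbf U\|=o(1).\tag{2.8}$$

*Moreover, $\|\mathbf{HU}\|\le1+o(1)$.*

**Proof.** By (2.4), the event $\Omega=\{\|\mathbf H\|\le\rho+\varepsilon/2\}$ has probability tending to $1$. First let $z-\rho\ge\varepsilon$ be fixed. For $\delta>0$, we have $\|\mathbf R(z)-\mathbf R(z+i\delta)\|\le4\delta/\varepsilon^2$ on $\Omega$, and the same estimate holds for $\mathbf G$. Also, $\|\mathbf R(z+i\delta)\|\le1/\delta$ always. Applying (2.3), and letting first $n\to\infty$ and then $\delta\to0$, we obtain

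$$\|\mathbb E(\mathbf R(z)1_\Omega)-\mathbf G(z)\|\to0.\tag{2.9}$$

For a unit vector $\mathbf u$ define

$$f_{\mathbf u}=\max_{\|\mathbf y\|\le2/\varepsilon}\big(2\mathbf u^{\mathrm T}\mathbf y-\mathbf y^{\mathrm T}(z\mathbf I-\mathbf H)\mathbf y\big).$$

On $\Omega$ it equals $\mathbf u^{\mathrm T}\mathbf R(z)\mathbf u\in[0,2/\varepsilon]$. As a function of $(\xi_l)$ it is convex, and by Definition 1.3 it is Lipschitz with constant $4\kappa/\varepsilon^2$. Talagrand's inequality for convex Lipschitz functions, or Gaussian concentration (see [14]), gives

$$\mathbb P\big(|f_{\mathbf u}-\operatorname{med}f_{\mathbf u}|>\eta\big)\le4\exp(-c\eta^2\varepsilon^4/\kappa^2)\qquad(\eta>0)$$

with an absolute constant $c>0$. In particular, $\mathbb E|f_{\mathbf u}-\operatorname{med}f_{\mathbf u}|=O(\kappa)$. Together with (2.9), this shows that $\operatorname{med}f_{\mathbf u}=\mathbf u^{\mathrm T}\mathbf G(z)\mathbf u+o(1)$, uniformly in $\mathbf u$.

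The unit sphere of $F$ has a $1/4$-net of at most $9^r$ points, and the norm of a quadratic form on $F$ is at most twice its largest absolute value on the net. Since $\kappa^2r\to0$, a union bound proves the first relation of (2.8) at the chosen $z$.

On $\Omega$, the functions $\mathbf R$ and $\mathbf G$ and their first two derivatives are uniformly bounded on $[\rho+\varepsilon,\infty)$ and tend uniformly to $0$ at infinity. A finite grid therefore gives uniformity in $z$. Difference quotients then give the second relation, because $\mathbf R'=-\mathbf R^2$.

For the last assertion, fix $z>2$ and use

$$(z\mathbf I-\mathbf H)^{-1}+(z\mathbf I+\mathbf H)^{-1}\succeq2z^{-1}\mathbf I+2z^{-3}\mathbf H^2.$$

Applying (2.8) and Proposition 2.2 to $\mathbf H$ and $-\mathbf H$, we get

$$\|\mathbf{HU}\|^2\le z^3(\gamma(z)-1/z)+o(1)=z^2\gamma(z)^2+o(1).$$

It remains to note that $z\gamma(z)\to1$ as $z\to\infty$. □

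**Theorem 2.4.** *Let $\Delta\ge(2+\varepsilon)s$ with $\varepsilon>0$ fixed. Let $\beta_1\ge\dots\ge\beta_q$ be the positive eigenvalues of $\mathbf B$, and $\lambda_1\ge\dots\ge\lambda_q$ the $q$ largest eigenvalues of $\mathbf A$. Then*

$$(1-o(1))\,\beta_i\le\lambda_i\le(1+o(1))\Big(\beta_i+\frac{s^2}{\beta_i}\Big)\qquad(i=1,\dots,q).$$

*The same holds for $-\mathbf B$ and $-\mathbf A$. The other $n-r$ eigenvalues of $\mathbf A$ are at most $(2+o(1))s$ in absolute value.*

**Proof.** The last assertion follows from Weyl's inequality and (2.4). For $z>\|\mathbf H\|$, the matrix $z\mathbf I-\mathbf A/s$ is congruent to $\mathbf I-\mathbf R^{1/2}\mathbf U\boldsymbol\Theta\mathbf U^{\mathrm T}\mathbf R^{1/2}$. Hence

$$\#\{\text{eigenvalues of }\mathbf A/s\text{ above }z\}=\#\{\text{eigenvalues of }\boldsymbol\Gamma^{1/2}\boldsymbol\Theta\boldsymbol\Gamma^{1/2}\text{ above }1\}.\tag{2.10}$$

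Put $\theta_i=\beta_i/s$. By Ostrowski's theorem [13, Theorem 4.5.9], the $i$th largest eigenvalue of $\boldsymbol\Gamma^{1/2}\boldsymbol\Theta\boldsymbol\Gamma^{1/2}$ is $\theta_i\omega_i$, where $\omega_i$ lies between the extreme eigenvalues of $\boldsymbol\Gamma$. By Propositions 2.2 and 2.3,

$$1/z-o(1)\le\omega_i\le\gamma(z)+o(1)\qquad(z\ge2+\varepsilon/2).$$

Fix a small $\eta>0$, and suppose that $\theta_i\le3/\eta$. At $z=(1-\eta)\theta_i$ we get $\theta_i\omega_i>1$. At $z=(1+\eta)(\theta_i+1/\theta_i)$ we get $\theta_i\omega_i\le1/(1+\eta)+o(1)<1$, because $z\gamma(z)$ is decreasing and $\gamma(\theta_i+1/\theta_i)=1/\theta_i$. By (2.10), $\lambda_i/s$ lies between these two values of $z$. If $\theta_i>3/\eta$, Weyl's inequality gives $|\lambda_i/s-\theta_i|\le3\le\eta\theta_i$. □

## 3. Euclidean representation under the worst noise

Let $\mathbf x$ be a unit eigenvector of $\mathbf A/s$ with eigenvalue $z>\|\mathbf H\|$. Then $\mathbf x=\mathbf R(z)\mathbf U\boldsymbol\Theta\mathbf U^{\mathrm T}\mathbf x$. Let $\mathbf v\in\mathbb R^r$ be the unit vector in the direction of $\boldsymbol\Theta\mathbf U^{\mathrm T}\mathbf x$, and put $\mathbf u=\mathbf{Uv}$. Thus $\mathbf x=\mathbf{Ru}/\|\mathbf{Ru}\|$, and

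$$\mathbf v=\boldsymbol\Theta\boldsymbol\Gamma\mathbf v,\qquad1-\operatorname{dist}^2(\mathbf x,F)=\frac{\|\boldsymbol\Gamma\mathbf v\|^2}{\mathbf u^{\mathrm T}\mathbf R^2\mathbf u}\ge\frac{(\mathbf u^{\mathrm T}\mathbf R\mathbf u)^2}{\mathbf u^{\mathrm T}\mathbf R^2\mathbf u}.\tag{3.1}$$

Although $z$ and $\mathbf u$ are random, (2.8) applies to them when $z\ge\rho+\varepsilon$, since it is uniform in $z$ and holds in operator norm.

Our first estimate uses the observed eigenvalue and needs no assumption on $\Delta$.

**Theorem 3.1.** *Fix $\varepsilon>0$. Every unit eigenvector $\mathbf x$ of $\mathbf A$ whose eigenvalue satisfies $|\lambda|\ge(2+\varepsilon)s$ obeys*

$$\operatorname{dist}^2(\mathbf x,F)\le(1+o(1))\,\gamma(|\lambda|/s)^2.$$

**Proof.** By symmetry we may assume $z=\lambda/s>0$. Fix $\eta>0$ and write $d=\operatorname{dist}(\mathbf x,F)$. Projecting the eigenvalue equation onto $F^\perp$ gives $zd\le\|\mathbf{Hx}\|\le\|\mathbf{HU}\|+\|\mathbf H\|d$. Hence

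$$d\le\frac{1+o(1)}{z-2-o(1)}.$$

As $\gamma(z)\ge1/z$, this implies $d^2\le(1+\eta)\gamma(z)^2$ whenever $z$ exceeds a constant $z^*=z^*(\eta)$.

Now let $2+\varepsilon\le z\le z^*$. Put $t=\gamma(z)$ and $p=\mathbf u^{\mathrm T}\mathbf G(z)\mathbf u\in[1/z,t]$. By (3.1), (2.8) and (2.6),

$$\frac1{1-d^2}\le\frac{t(3+t^2)p-2t^2}{p^2(1-t^4)}+o(1)=\Psi(1/p,t)+o(1).\tag{3.2}$$

The derivative $\partial\Psi/\partial y$ has the sign of $3+t^2-4yt$. Therefore

$$\Psi(\cdot,t)\text{ is decreasing on }[1/t,\infty),\qquad\Psi(1/t,t)=\frac1{1-t^2}.\tag{3.3}$$

It follows that $d^2\le t^2+o(1)$. Since $t\ge1/z^*$, this is at most $(1+\eta)t^2$ for large $n$. □

If $\mathbb E\mathbf W^2=s^2\mathbf I$, then $\mathbf G=\gamma\mathbf I$, and the equality in (3.1) gives the known value $d^2=\gamma(z)^2+o(1)$. So Theorem 3.1 is sharp at every fixed $z>2$: for a given observed eigenvalue, homogeneous noise is the worst. For a given signal the answer is different.

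**Theorem 3.2.** *Let $\theta>2$ be fixed and $\Delta\ge\theta s$. Then*

$$\operatorname{dist}^2(\mathbf x_i,F)\le L(\theta)+o(1)\qquad(i=1,\dots,r).$$

**Proof.** We keep the previous notation and again assume that the eigenvalue is positive. By Theorem 2.4, $z\ge\theta-o(1)$, so $t\le\gamma(\theta)+o(1)$. The choice $t=1/\theta$ in (1.1) shows that $L(\theta)\ge1/\theta^2$. Thus Theorem 3.1 settles the case $t\le1/\theta$.

Let $t>1/\theta$. Then $z<\theta+1/\theta$, so (3.2) applies. By the first equation of (3.1),

$$p+o(1)=\mathbf v^{\mathrm T}\boldsymbol\Gamma\mathbf v=\mathbf v^{\mathrm T}\boldsymbol\Theta^{-1}\mathbf v\le1/\theta.$$

Hence $1/p\ge\theta-o(1)$. Both $1/p$ and $\theta$ lie in $[1/t,\infty)$, so (3.3) and uniform continuity give

$$\Psi(1/p,t)\le\Psi(\theta,t)+o(1)\le\frac1{1-L(\theta)}+o(1).$$

The statement now follows from (3.2). □

**Proposition 3.3.** *The function $L$ is continuous on $(2,\infty)$. It equals $1/\theta^2$ for $\theta\ge\tau$, and exceeds $1/\theta^2$ for $2<\theta<\tau$. Further,*

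$$\lim_{\theta\downarrow2}L(\theta)=1-\min_{1/2\le t\le1}\frac{(1+t)(1+t^2)}{2t(3-t)}=0.2514\ldots$$

**Proof.** Continuity is clear from (1.1). With $p=1/\theta<1/2$, direct expansion gives

$$\frac1{1-p^2}-\Psi(\theta,t)=\frac{(t-p)\,Q_p(t)}{p^2(1-p^2)(1-t^4)},\qquad Q_p(t)=-p^2t^3-pt^2+(2-3p^2)t-p.$$

The polynomial $Q_p$ is concave for $t\ge0$, and

$$Q_p(p)=p(1-4p^2-p^4),\qquad Q_p(1)=2(1-2p)(1+p)>0.$$

Now $Q_p(p)\ge0$ exactly when $p^2\le\sqrt5-2$, that is, when $\theta\ge\tau$. In that case $Q_p\ge0$ on $[p,1]$, and the maximum in (1.1) is attained at $t=p$. If $\theta<\tau$, then $Q_p(p)<0$. So $\Psi(\theta,t)>1/(1-p^2)$ for $t$ slightly larger than $p$, and such $t$ is admissible because $p<\gamma(\theta)$.

Finally, $\Psi(2,t)=2t(3-t)/((1+t)(1+t^2))$. By (3.3), $\Psi(\theta,t)\le\Psi(2,t)$ for $1/2\le t<1$. As $\theta\downarrow2$, the function $\Psi(\theta,\cdot)$ converges to $\Psi(2,\cdot)$ locally uniformly on $[0,1)$, and the endpoints in (1.1) tend to $1/2$ and $1$. This gives the limit. □

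**Corollary 3.4.** *Let $\mathbf B$ be a blown up matrix with $k=o(n)$ blocks of arbitrary sizes and of rank $k$. Let $\mathbf W$ be a Wigner-noise. If $\Delta\ge(2+\varepsilon)\sigma\sqrt n$ with $\varepsilon>0$ fixed, then*

$$S_k^2(\mathbf X)\le(1+o(1))\sum_{i=1}^k\gamma\Big(\frac{|\beta_i|}{\sigma\sqrt n}\Big)^2.\tag{3.4}$$

*If $\Delta\ge\tau\sigma\sqrt n$, then*

$$S_k^2(\mathbf X)\le(1+o(1))\,\frac{k\sigma^2n}{\Delta^2}.\tag{3.5}$$

**Proof.** Estimate (3.4) follows from Theorems 2.4 and 3.1, since $z\gamma'(z)/\gamma(z)$ is bounded on $[2+\varepsilon/2,\infty)$. For (3.5), pass to a subsequence along which $\Delta/(\sigma\sqrt n)\to\theta\in[\tau,\infty]$. If $\theta=\infty$, use (3.4) and $z\gamma(z)\to1$. Otherwise, apply Theorem 3.2 with parameters increasing to $\theta$, and use Proposition 3.3. □

## 4. Can less noise do more harm?

Our examples are obtained from homogeneous noise by setting some rows and columns to zero. Let $T\subset\{1,\dots,n\}$, with $|T|/n$ bounded away from $0$, and let $\mathbf I_T$ be the coordinate projection onto $T$. Let $\mathbf W_T$ be symmetric, with independent entries $\pm\sigma$ of equal probability on $T\times T$ (for $i\le j$), and zeros elsewhere. It is a Wigner-noise, and also a diffuse noise of level $s=\sigma\sqrt{|T|}$.

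**Proposition 4.1.** *Let $r$ and $\theta$ be fixed, $s=\sigma\sqrt{|T|}$, and $\mathbf A=\theta s\,\mathbf{UU}^{\mathrm T}+\mathbf W_T$. Suppose that $\mathbf U^{\mathrm T}\mathbf I_T\mathbf U\to\operatorname{diag}(\pi_1,\dots,\pi_r)$, where $\pi_1\ge\dots\ge\pi_r$. Put*

$$m_a(z)=\pi_a\gamma(z)+(1-\pi_a)/z,$$

*and suppose that $m_a(z_a)=1/\theta$ with $z_a>2$ for every $a$. Then, in probability,*

$$1-\operatorname{dist}^2(\mathbf x_a,F)\to\frac1{\theta^2|m_a'(z_a)|}=\frac1{\Psi(\theta,\gamma(z_a))}\qquad(a=1,\dots,r).$$

**Proof.** The function $\gamma(z)\mathbf I_T+z^{-1}(\mathbf I-\mathbf I_T)$ solves (2.2) and vanishes at infinity, so it equals $\mathbf G(z)$. By (2.8), uniformly for $z\ge2+\varepsilon$,

$$\boldsymbol\Gamma(z)=\operatorname{diag}(m_a(z))+o(1),\qquad\mathbf U^{\mathrm T}\mathbf R(z)^2\mathbf U=\operatorname{diag}(|m_a'(z)|)+o(1).$$

Each $m_a$ is strictly decreasing, and $z_1\ge\dots\ge z_r$. By (2.10), the $a$th largest eigenvalue of $\mathbf A/s$ tends to $z_a$. The remaining eigenvalues are at most $2+o(1)$ in absolute value.

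For $\mathbf x_a$, the relation $\mathbf v=\theta\boldsymbol\Gamma\mathbf v$ shows that $\|\boldsymbol\Gamma\mathbf v\|=1/\theta$, and that $v_b=o(1)$ unless $\pi_b=\pi_a$. The equality in (3.1) now gives the limit. Its second form follows from the remark after Proposition 2.2. □

Taking $T=\{1,\dots,n\}$ and $\mathbf B=\theta\sigma\sqrt n\,\mathbf{UU}^{\mathrm T}$, we recover $S_k^2(\mathbf X)\to k/\theta^2$ for fixed $k$ and $\theta>1$. So (3.5) is attained, whatever the block sizes are. The next theorem shows that the whole function $L$ and the constant $\tau$ are also best possible.

**Theorem 4.2.** *Fix $k\ge2$, $\eta>0$ and a positive $\theta\ne2$. There is a $c>0$ such that, for large $n$, there are a Wigner-noise and a blown up matrix of rank $k$, with pattern entries in $[0,1]$, block sizes $n_a\ge cn$ and $\Delta\ge\theta\sigma\sqrt n$, for which*

$$\operatorname{dist}^2(\mathbf x_i,F)\ge L(\theta)-\eta\qquad(i=2,\dots,k).$$

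*If $\theta>2$, then also $\operatorname{dist}^2(\mathbf x_1,F)\ge1/\theta^2-\eta$. In particular, $\tau$ cannot be replaced by a smaller constant in Corollary 3.4.*

**Proof.** Let $V_2,\dots,V_k$ have $\lceil cn\rceil$ elements each, where $c$ is small, and let $V_1$ consist of the other indices. Let the columns $\mathbf u_a$ of $\mathbf U$ be the normalized indicator vectors of the blocks. In both cases below the pattern is diagonal.

*The case $\theta>2$.* Choose $\theta'>\theta$ so close to $\theta$ that $L(\theta')>L(\theta)-\eta$ and $1/\theta'^2>1/\theta^2-\eta$. Let $t$ attain the maximum in the definition of $L(\theta')$, and put $z=t+1/t>2$. Since $1/z\le1/\theta'\le t$, there is a $\pi\in[0,1]$ with

$$\pi t+(1-\pi)/z=1/\theta'.$$

Let $T$ contain $V_1$ and $\lfloor\pi n_a\rfloor$ elements of every other block $V_a$. Take $\mathbf W=\mathbf W_T$ and $\mathbf B=\theta'\sigma\sqrt{|T|}\,\mathbf{UU}^{\mathrm T}$. For small $c$ we have $\Delta\ge\theta\sigma\sqrt n$, and the pattern entries are non-negative and $O(n^{-1/2})$.

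Proposition 4.1 applies with $\pi_1=1$, $z_1=\theta'+1/\theta'$, and with $\pi_a=\pi$, $z_a=z$ for $a\ge2$. The squared distances therefore tend to $1/\theta'^2$ for $\mathbf x_1$, and to $L(\theta')$ for the other leading eigenvectors.

If $2<\theta<\tau$ and $\eta$ is small, then by Proposition 3.3 their sum exceeds $k/\theta^2\ge k\sigma^2n/\Delta^2$ by a positive constant. So (3.5) fails.

*The case $\theta<2$.* Choose $c$ with $2\sqrt{1-kc}>\theta$. Take $T=V_1$, $\mathbf W=\mathbf W_T$, $p_{11}=1$, and $p_{aa}=\theta\sigma\sqrt n/n_a$ for $a\ge2$. Then $\mathbf A$ is block diagonal, and its part outside $V_1$ has norm $\theta\sigma\sqrt n$. By the semicircle law, its part on $V_1$ has more than $k$ eigenvalues above this value. Thus $\mathbf x_1,\dots,\mathbf x_k$ vanish outside $V_1$.

The largest eigenvalue has order $n$, so Theorem 3.1 gives $\mathbf x_1=\pm\mathbf u_1+o(1)$. The vectors $\mathbf x_2,\dots,\mathbf x_k$ are orthogonal to $\mathbf x_1$ and to $\mathbf u_2,\dots,\mathbf u_k$. Hence their distances from $F$ tend to $1$. □

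These examples use eigenvectors of $\mathbf B$ that are concentrated on small blocks. We now show that, under Wigner-noise, no such example exists for a rank one signal spread evenly over the coordinates. Here the protruding eigenvalue may lie below $2\sigma\sqrt n$, where Proposition 2.2 gives no information.

We use instead that the linearization of the Dyson equation is governed by the signless Laplacian of a weighted graph. Inequality (4.2) below is a weighted analogue of the bound $2e/(N-1)+N-2$ for the largest signless Laplacian eigenvalue of a graph with $N$ vertices and $e$ edges, see Das [8] and Feng and Yu [10].

**Lemma 4.3.** *Let $\mathbf W$ be a Wigner-noise, $s=\sigma\sqrt n$, and $m(z)=\frac1n\operatorname{tr}\mathbf G(z)$. If $z>\rho$ and $m=m(z)<1$, then*

$$|m'(z)|\le\frac{m^2}{1-m^2},\qquad z-\rho\ge\frac{(1-m^2)^4}{4z}.\tag{4.1}$$

**Proof.** Write $\mathbf G=\operatorname{diag}(g_i)$ and $\mathbf D=\operatorname{diag}(g_i\varphi_i)$. Put

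$$a_{ij}=\operatorname{Var}(w_{ij})/\sigma^2\in[0,1],\qquad\mu_i=g_i/n,\qquad d_i=\sum_ja_{ij}\mu_j.$$

Then $\sum_i\mu_i=m$, and (2.2) reads $g_i(z-d_i)=1$. Consequently $g_i\ge1/z$, and

$$\sum_{i,j}a_{ij}\mu_i\mu_j=zm-1.$$

Define the operator $\mathcal Q$ by

$$(\mathcal Qf)_i=\sum_ja_{ij}\mu_j(f_i+f_j).$$

Its matrix is non-negative, and it is self-adjoint for the inner product with weights $\mu_i$. Equation (2.5) becomes $(z-\mathcal Q)\varphi=\mathbf 1$.

Let $q$ be the largest eigenvalue of $\mathcal Q$, and let $f\ge0$ be a corresponding eigenvector with $\max_if_i=1$. Put $\Phi=\sum_i\mu_if_i\le m$. At a coordinate where $f_i=1$, the eigenvalue equation gives $q\le m+\Phi$. Since $f_i+f_j\le1+f_if_j$, we also have

$$q\Phi=\sum_{i,j}a_{ij}\mu_i\mu_j(f_i+f_j)\le zm-1+\Phi^2.$$

Expanding $(\Phi-q+m)(m-\Phi)\ge0$, we find that $m(q-m)\le q\Phi-\Phi^2\le zm-1$. Thus

$$q\le m+\frac{zm-1}m,\qquad\text{that is,}\qquad z-q\ge\frac1m-m>0.\tag{4.2}$$

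Therefore

$$|m'(z)|=\sum_i\mu_i\varphi_i=\langle\mathbf 1,(z-\mathcal Q)^{-1}\mathbf 1\rangle_\mu\le\frac m{z-q}\le\frac{m^2}{1-m^2}.$$

For the second inequality, note that $g_i\le1/(z-m)\le m/(1-m^2)$, because $z\ge1/m$. By (2.5),

$$\varphi_i\le g_i\,(1+|m'(z)|)\le(1-m^2)^{-2}=:M.$$

Substitute $\mathbf Y=\mathbf G+\delta\mathbf D$, $\delta>0$, into (2.1), and use $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$. By (2.2) and (2.5), the $i$th entry of the diagonal matrix $\mathbf Y^{-1}+\mathcal S(\mathbf Y)$ is at most

$$z-\delta+\delta^2\varphi_i^2/g_i\le z-\delta+\delta^2M^2z.$$

The choice $\delta=1/(2M^2z)$ completes the proof. □

**Theorem 4.4.** *Let $\theta>1$ be fixed, and let $\mathbf B=\theta\sigma\sqrt n\,\mathbf{uu}^{\mathrm T}$, where $|u_i|=n^{-1/2}$ for all $i$. There is an $\varepsilon=\varepsilon(\theta)>0$ such that, for every Wigner-noise,*

$$\lambda_{\max}(\mathbf A)\ge\|\mathbf W\|+\varepsilon\sigma\sqrt n\qquad\text{and}\qquad\operatorname{dist}^2(\mathbf x_1,F)\le\frac1{\theta^2}+o(1).$$

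*The second estimate is attained by homogeneous noise.*

**Proof.** As $\mathbf G$ is diagonal, $\mathbf u^{\mathrm T}\mathbf G(z)\mathbf u=m(z)$. This function is continuous and decreases to $0$ on $(\rho,\infty)$. It cannot be at most $1/\theta$ on the whole interval, since the second inequality of (4.1) would then fail as $z\downarrow\rho$. So $m(z_0)=1/\theta$ for some $z_0>\rho$.

Proposition 2.2 gives $z_0\le\theta+1/\theta\le2\theta$. Hence, by (4.1),

$$z_0-\rho\ge\frac{(1-\theta^{-2})^4}{8\theta}=:2\varepsilon.$$

By (2.5), $\mathbf D\succeq\mathbf G^2$. Thus $|m'|\ge m^2$, that is, $(1/m)'\ge1$. It now follows from (2.8) and (2.10) that $\lambda_{\max}(\mathbf A)/s=z_0+o(1)$. Together with (2.4), this proves the first assertion, and shows that $\mathbf x_1$ belongs to $\lambda_{\max}(\mathbf A)$.

The functions $m$ and $m'$ are Lipschitz on $[\rho+\varepsilon,\infty)$, uniformly in $n$. So (3.1), (2.8) and (4.1) give

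$$1-\operatorname{dist}^2(\mathbf x_1,F)=\frac{m(z_0)^2}{|m'(z_0)|}+o(1)\ge1-\frac1{\theta^2}-o(1).$$

For homogeneous noise $m=\gamma$, and equality holds. □

**Remarks**

1. The equality of the $|u_i|$ is essential in Theorem 4.4. Suppose that $nu_i^2=w>1$ on a block of linear size, with $w$ fixed. Let $T$ omit $\lfloor\delta n\rfloor$ indices of this block. In Proposition 4.1 we then have $\pi_1=1-\delta w$. Choose any $z_1>2$ and put $\theta=1/m_1(z_1)$. For small $\delta$,
$$\lim\frac{\Delta}{\sigma\sqrt n}=\frac{\sqrt{1-\delta}}{m_1(z_1)}>\frac{\sqrt{1-\delta}}{1-\delta w/2}>1.$$
Yet the limit of $\operatorname{dist}^2(\mathbf x_1,F)$ is arbitrarily close to $1$ when $z_1$ is close to $2$, because $|m_1'(z_1)|\to\infty$.

2. Among diffuse noises, the bound $kL(\theta)$ on the $k$-variance is attained for every $\theta>2$, every fixed $k$ and any fixed block proportions. Let $T$ contain the same fraction $\pi$ of every block, where $\pi$ is chosen as in the proof of Theorem 4.2 with $\theta'=\theta$, and apply Proposition 4.1. Here $\pi>0$, since $\Psi(\theta,\gamma(\theta))=1$ is not the maximum in (1.1).

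## 5. Conclusions and other directions

For Wigner-noise, rank $o(n)$ and fixed $\theta\ne2$, the bound $4/(\theta-2)^2$ on the squared error of a leading eigenvector, which comes from [6], can be replaced by $L(\theta)$ and by nothing smaller. Treating all variances as maximal gives a valid estimate in terms of $\Delta$ for every such signal once $\theta\ge\sqrt{2+\sqrt5}$. Between $2$ and this constant it can underestimate the error. At $\theta=2$ the worst case jumps between $0.2514\ldots$ and $1$, whereas under homogeneous noise the error is continuous and reaches $1$ only at $\theta=1$. In the original setting of [6], where the $\beta_i$ have order $n$, estimate (3.4) becomes

$$S_k^2(\mathbf X)\le(1+o(1))\,\sigma^2n\sum_{i=1}^k\beta_i^{-2}.$$

We do not know whether this last inequality holds whenever $\Delta\ge\tau\sigma\sqrt n$. Corollary 3.4 proves it if the $|\beta_i|$ are equal or if $\Delta/\sqrt n\to\infty$. We have not treated the critical value $\theta=2$, or ranks proportional to $n$. Finally, for Wigner-noise and $\theta<\tau$, the worst case depends on how the signal is distributed over the coordinates. Theorems 4.2 and 4.4 describe the two extremes, and the exact error for prescribed intermediate block proportions is not determined here.

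## References

[1] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005) 1643–1697.

[2] A.S. Bandeira, M.T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023) 419–487; arXiv:2108.06312.

[3] A.S. Bandeira, G. Cipolloni, D. Schröder, R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.

[4] F. Benaych-Georges, R.R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. 227 (2011) 494–521.

[5] J. Bigot, C. Male, Freeness over the diagonal and outliers detection in deformed random matrices with a variance profile, Inf. Inference 10 (2021) 863–919.

[6] M. Bolla, Recognizing linear structure in noisy matrices, Linear Algebra Appl. 402 (2005) 228–244.

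[7] T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34 (2024) 1734–1838; arXiv:2201.05142.

[8] K.Ch. Das, Maximizing the sum of the squares of the degrees of a graph, Discrete Math. 285 (2004) 57–66.

[9] C. Davis, W.M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970) 1–46.

[10] L. Feng, G. Yu, On three conjectures involving the signless Laplacian spectral radius of graphs, Publ. Inst. Math. (Beograd) 85 (2009) 35–38.

[11] L.S. Ferreira, F.L. Metz, BBP transition and the leading eigenvector of the spiked Wigner model with inhomogeneous noise, arXiv:2604.18523.

[12] U. Haagerup, S. Thorbjørnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, Ann. of Math. 162 (2005) 711–775.

[13] R.A. Horn, C.R. Johnson, Matrix Analysis, second ed., Cambridge University Press, 2013.

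[14] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

[15] F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999) 453–486.

[16] F. Liu, K. Wang, W. Wang, Geometric bias in eigenspace perturbation under random heterogeneous noise, arXiv:2606.11263.

[17] P. Mergny, J. Ko, F. Krzakala, Spectral phase transition and optimal PCA in block-structured spiked models, arXiv:2403.03695.

[18] S. O'Rourke, V. Vu, K. Wang, Random perturbation of low rank matrices: improving classical bounds, Linear Algebra Appl. 540 (2018) 26–59.
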